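# A Sharp Threshold for Training-Data Extraction in $\ell_p$ Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when accurate learning in stochastic convex optimization (SCO) forces a model to hold its training data in a form that anyone can read. An *extractor* is a fixed, public procedure that sees only the learned parameter and guesses a designated field of the training records. It receives no candidate records, reference samples or description of the distribution, and the learner may be designed to defeat it.

For Lipschitz losses in $\ell_2$, excess risk $\alpha$ is attainable with $O(\alpha^{-2})$ samples. We construct a problem on which every such learner using at most $c\alpha^{-4}$ samples gives away this field of $\Omega(\alpha^{-2})$ records verbatim, with 99% of the extractor's guesses correct. With $C\alpha^{-4}$ samples, every extractor can be defeated on every problem. The threshold is $\Theta(\alpha^{-\max(p,2)-2})$ in $\ell_p$ for $1<p<\infty$, and $\Theta(\alpha^{-3})$ for smooth Euclidean losses. The main tool is a construction of finite permutation groups in which every element resembles a run of a Gibbs sampler. The dimension of the hard problems is of tower type.

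## 1 Introduction

Training-data extraction is the recovery of training records from a learned model. It is a more serious breach than tracing, or membership inference, where the attacker already holds the record and only learns whether it was used. Extraction has been demonstrated against particular training methods [Car+21, HVY+22]. Such attacks leave open whether a more careful learner could avoid them.

To study this, we give each record a *payload*, such as a $b$-bit identifier. An *extractor* $\mathcal E$ maps a parameter to $m$ guessed payloads. We ask for one extractor that works against all accurate learners:
$$
\exists\,\mathcal E\quad\forall\,\mathcal A_n\quad\exists\,\mathcal D:\qquad
\mathbb E\big[\#\{\text{correct guesses in }\mathcal E(\mathcal A_n(S_n))\}\big]\ge(1-\delta)m .
$$
With this order of quantifiers, the learner can run $\mathcal E$ on candidate outputs and discard those that leak. If payloads are uniform, guesses made independently of the sample score at most $nm2^{-b}$.

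Tracing is known to be unavoidable in SCO. Write $\bar p=\max(p,2)$. For $1<p<\infty$ and large dimension, the sample complexity of $\ell_p$ SCO is $\Theta(\alpha^{-\bar p})$. Voitovych et al. [VHA+25], building on [DSS+15, ADH+24], show that every learner is then traceable on $\Omega(\alpha^{-\bar p})$ records. Their tracers use both a candidate record and the mean of the distribution. This paper asks: *how many samples does a learner need before it can hide its data from someone who has only the model?*

### 1.1 Contributions

**Extraction below the threshold.** We construct a problem and an extractor that recovers $\Omega(\alpha^{-\bar p})$ payloads from every learner with excess risk $\alpha$ and $n\le c\alpha^{-\bar p-2}$ (Theorem 2.3). In $\ell_2$, this covers risks from the optimal order $n^{-1/2}$ up to $cn^{-1/4}$. Payloads may have any length and any distribution. The number extracted is optimal up to constants, since a learner may ignore all but $O(\alpha^{-\bar p})$ records.

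**Protection above the threshold.** With $n\ge C\alpha^{-\bar p-2}$, some accurate learner defeats any given extractor, in every dimension (Theorem 2.4). Avoiding extraction therefore costs a factor $\Theta(\alpha^{-2})$ in sample size. In contrast, the cost of avoiding tracing grows with the dimension.

**Smooth losses.** For $\beta$-smooth Euclidean losses the threshold is $\Theta(\beta/\alpha^3)$ (Theorem 2.5). For linear Euclidean losses, which suffice for tracing, extraction can be avoided at a constant-factor cost.

| Losses | Sample complexity | Extraction threshold | Payloads extracted |
|---|---|---|---|
| Lipschitz, $1<p\le2$ | $\alpha^{-2}$ | $\alpha^{-4}$ | $\alpha^{-2}$ |
| Lipschitz, $2\le p<\infty$ | $\alpha^{-p}$ | $\alpha^{-p-2}$ | $\alpha^{-p}$ |
| $\beta$-smooth, $p=2$, $\alpha\ll\beta\le1/\alpha$ | $\alpha^{-2}$ | $\beta\alpha^{-3}$ | $\alpha^{-2}$ |

*Table 1: Summary of results, up to constants, in the worst case over the dimension.*

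These results are information-theoretic. The dimension of our hard problem is a tower of exponentials, the payload is a small part of each record, and the extractor uses exhaustive search. We do not know whether the same thresholds hold in polynomial dimension.

### 1.2 Technical contributions

We need a finite family of overlapping simplices in which the coefficients of a point can be read without knowing which simplex it came from. We obtain it from a theorem on finite groups (Theorem 3.2). Random permutations can imitate a Gibbs sampler along all words of a *bounded* length. Our theorem controls *all* words at once. This is needed because the learner can exploit any accidental coincidence in the construction.

### 1.3 Related Work

The closest result is due to Levi and Dagan [LD26]. They reconstruct $\Omega(n)$ records from every learner with $n=\Theta(\alpha^{-2})$ for a linear SCO problem. Their attack runs in polynomial time, but it is given the structure of the hard distribution, together with its parameter or samples from it. Brown et al. [BBF+21] and Feldman, Kornowski and Lyu [FKL25] lower bound the mutual information between model and sample, conditioned on the distribution. Haghifam, Smith and Ullman [HSU25] study how many reference samples a tracer needs.

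Our loss penalizes the learner through constraints that are absent from its sample. This device comes from the lower bounds for empirical risk minimization in [SSSS09, Fel16].

Theorem 3.2 draws on several ideas from group theory. Its infinite analogue is a free product of positive definite functions [Boż86], and approximation on words of bounded length is standard [Nic93, LS04]. Mod 2 homology covers were used to produce Hilbert embeddings in [AGŠ12]. Retractions and induction over subgroups generated by subsets of letters appear in [JŚ03, Ott12]. To our knowledge, Theorem 3.2 and the percolation step in its proof are new.

## 2 Problem Setup and Main Results

An *$\ell_p$ problem* $(\Theta,\mathcal Z,f)$ consists of a compact convex subset $\Theta$ of the unit ball of $\ell_p^d$, a finite set $\mathcal Z$, and losses $f(\cdot,z)$ that are convex and $1$-Lipschitz on $\Theta$ in $\|\cdot\|_p$. For $p=2$, it is *$\beta$-smooth* if each loss extends to a convex $1$-Lipschitz function on $\mathbb R^d$ with $\beta$-Lipschitz gradient. Let $F_{\mathcal D}(\theta)=\mathbb E_{Z\sim\mathcal D}f(\theta,Z)$.

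**Definition 2.1 ($\alpha$-learner).** A randomized map $\mathcal A_n:\mathcal Z^n\to\Theta$ is an *$\alpha$-learner* if $\mathbb E F_{\mathcal D}(\mathcal A_n(S_n))-\min_\Theta F_{\mathcal D}\le\alpha$ for every $\mathcal D$, where $S_n\sim\mathcal D^{\otimes n}$.

### 2.1 Extraction

A problem *with payloads in* a finite set $W$ comes with a map $\mathcal Z\to W$ that gives each record its payload.

**Definition 2.2 (Extractor).** An *extractor with $m$ guesses* is a randomized map $\mathcal E:\Theta\to W^m$. Its score $\mathrm{hit}(\theta,S_n)$ is the expected size of the multiset intersection of $\mathcal E(\theta)$ with the payloads of $S_n$.

Each training record thus accounts for at most one correct guess.

### 2.2 Main Results

**Theorem 2.3.** *For $p\in(1,\infty)$ and $\delta\in(0,1)$ there is $c=c(p,\delta)>0$ with the following property. Let $0<\alpha\le c$, let $n\le c\,\alpha^{-\bar p-2}$, and let $W$ be any finite set. There are an $\ell_p$ problem with payloads in $W$ and an extractor with $m\ge c\,\alpha^{-\bar p}$ guesses such that, for every $\alpha$-learner $\mathcal A_n$ and every law $Q$ on $W$, some $\mathcal D$ with payload law $Q$ satisfies*
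$$
\mathbb E\,\mathrm{hit}(\mathcal A_n(S_n),S_n)\ge(1-\delta)m .
$$

The next theorem shows that the range of $n$ is optimal.

**Theorem 2.4.** *For $p\in(1,\infty)$ there is $C=C(p)$ with the following property. Let $\alpha,\delta\in(0,1)$ and $n\ge C\alpha^{-\bar p-2}\log(4/\delta)$. For every $\ell_p$ problem with payloads and every extractor with $m$ guesses, there is an $\alpha$-learner $\mathcal A_n$ such that every $\mathcal D$, with payload law $Q$, satisfies*
$$
\mathbb E\,\mathrm{hit}(\mathcal A_n(S_n),S_n)\le\big(\delta+n\max_uQ(u)\big)\,m .
$$

**Theorem 2.5.** *Let $p=2$, restrict to $\beta$-smooth problems, and replace $\alpha^{-4}$ by $\beta/\alpha^3$ in the conditions on $n$. Then Theorem 2.3 holds for $\alpha/c\le\beta\le1/\alpha$, and Theorem 2.4 holds for all $\beta\ge\alpha$.*

The proofs are in Appendix D.

## 3 Overview of the Proof

Suppose a record with payload $u$ contains a unit vector $Y_u$, and the vectors of one population form a regular simplex whose centroid is the target. We want to confine the learner to combinations $\sum_u a_uY_u$ of vectors it has seen. We also want the coefficients $a_u$ to be publicly readable.

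The obvious constructions achieve only one of these goals. If $Y_u$ has a public coordinate that marks $u$, the learner can erase it. If the simplex is rotated at random, nobody can read the coefficients.

Both goals can be met in an infinite tree of simplices, obtained by repeatedly attaching new simplices along faces in fresh orthogonal directions. But a learner can root this tree and use the root to infer the true simplex. We must therefore close the tree into a finite symmetric structure, without creating coincidences between distant simplices.

### 3.1 General framework: finite resampling systems

Let $\mu$ be a law on $\{\pm1\}^B$ with positive rational probabilities. For $T\subseteq[B]$, let $K_T$ be the Markov matrix that keeps the coordinates in $T$ and resamples the rest from their conditional law under $\mu$. Let $\mathcal S$ be the convex hull of all finite products of the $K_T$. It is closed under multiplication and contains the identity $K_{[B]}$.

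Let $\mathcal G$ be a finite set of *letters*, each with a set $U(s)\subseteq[B]$. Let $\mathfrak F$ be the group generated by $\mathcal G$ subject only to the relations $s^2=1$.

**Definition 3.1 (System).** A *system* is a finite set $\Omega$ with the uniform measure, a right action of $\mathfrak F$ on $\Omega$, and a surjection $Y:\Omega\to\{\pm1\}^B$ such that
$$
Y_u(\omega s)=Y_u(\omega)\qquad\text{whenever }u\in U(s).
$$
We write $Y^w(\omega)=Y(\omega w)$ for $w\in\mathfrak F$, $\nu$ for the law of $Y$, and $M(w)_{y,y'}=\Pr[Y^w=y'\mid Y=y]$.

Distances between matrices, and between laws on $\{\pm1\}^B$, are measured entrywise.

**Theorem 3.2.** *For every $\eta>0$ there is a system such that:*

*(a) $\nu$ is within $\eta$ of $\mu$;*

*(b) $M(w)$ is within $\eta$ of $\mathcal S$ for every $w\in\mathfrak F$;*

*(c) $M(wsw')$ is within $\eta$ of $M(w)K_{U(s)}M(w')$ for every letter $s$ and all words $w,w'$ that avoid $s$.*

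The proof, in Appendix B, is a downward induction on the number $k$ of coordinates that a stretch of a word holds fixed. At stage $k$ we add rare steps that keep only $k$ coordinates. A stretch that travels far meets such a step, which erases any coincidence. A stretch that does not travel far is covered by the previous stage.

### 3.2 Simplices with readable coefficients

Take $\mathcal G=\{(U,i):U\subseteq[B],\ i\in[2n]\}$, with $U(s)=U$ for $s=(U,i)$. We call $i$ the *index* of $s$. Given a system, let $\Lambda$ be the finite group through which $\mathfrak F$ acts. Equip $\mathbb R^\Omega$ with $\langle x,x'\rangle=\mathbb E_\omega[x(\omega)x'(\omega)]$ and its norm $\|\cdot\|$.

Let $\Delta_U$ be the set of $a\in\mathbb R_{\ge0}^B$ supported on $U$ with $\sum_u a_u\le1$, and let $\Delta=\Delta_{[B]}$. For $\gamma\in\Lambda$ and $a\in\Delta$, put
$$
Y_a^\gamma=\sum_ua_uY_u^\gamma,\qquad
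\Psi^\gamma=\frac1B\sum_uY^\gamma_u,\qquad
C_i^\gamma=\operatorname{conv}\{\Psi^{\gamma w}: w\text{ has no letter of index }i\}.
$$
For $s=(U,i)$, the definitions give
$$
Y_u^{\gamma s}=Y_u^\gamma\quad(u\in U),\qquad C_j^{\gamma s}=C_j^\gamma\quad(j\ne i).\tag{1}
$$

**Proposition 3.3.** *For $\eta>0$ and $B\ge2/\eta$ there is a system such that, for all $\gamma,\gamma'\in\Lambda$:*

*(i) $\langle\Psi^\gamma,Y_u^{\gamma'}\rangle\le\frac13+\eta$ and $\langle\Psi^\gamma,Y_u^\gamma\rangle\ge\frac13-\eta$ for all $u$;*

*(ii) $\|a-a'\|_2\le2\|Y_a^\gamma-Y_{a'}^{\gamma'}\|+\eta$ for all $a,a'\in\Delta$;*

*(iii) for all $s=(U,i)$ and $x\in\mathbb R^\Omega$,*
$$
\min_{a\in\Delta_U}\|x-Y_a^\gamma\|\le2\operatorname{dist}(x,C_i^\gamma)+2\operatorname{dist}(x,C_i^{\gamma s})+\eta .
$$

Part (ii) makes the coefficients readable. Part (iii) confines the learner. If it has seen the payloads in $U$ but not the index $i$, then by (1) it cannot tell $\gamma$ from $\gamma s$, so it must stay near both convex sets.

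### 3.3 Final steps: the hard problem and the extractor

Let $p\ge2$, $W\subseteq[B]$ and $d=m|\Omega|$. A parameter is $\theta=d^{-1/p}(x_1,\dots,x_m)$, where each *block* $x_j$ lies in $\operatorname{conv}\{\Psi^\gamma:\gamma\in\Lambda\}\subseteq[-1,1]^\Omega$.

For $\boldsymbol\gamma\in\Lambda^m$, the distribution $\mathcal D_{\boldsymbol\gamma}$ independently draws a payload $u\sim Q$, a uniform block $h\in[m]$ and a uniform index $i\in[2n]$. It outputs
$$
z=(u,h,i,g,C_1,\dots,C_m),\qquad g=Y_u^{\gamma_h},\quad C_j=C_i^{\gamma_j}.
$$
The data space consists of all such tuples, and the loss is
$$
f(\theta,z)=\frac12\,\varphi\Bigg(\sqrt{\frac1m\sum_{j=1}^m\operatorname{dist}(x_j,C_j)^2}\Bigg)+\frac{m^{-1/p}}2\Big(\frac13+\eta-\langle x_h,g\rangle\Big).\tag{2}
$$
Here $\varphi(t)=t$. In the smooth case, $\varphi$ is instead the Huber function, equal to $\beta t^2/2$ for $t\le1/\beta$ and to $t-1/(2\beta)$ otherwise.

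For each block $h$, the extractor finds $(\gamma',a')\in\Lambda\times\Delta$ minimizing $\|x_h-Y_{a'}^{\gamma'}\|$. It then guesses $u$ with probability $(a'_u)^2/\|a'\|_2^2$. If $a'=0$ or $u\notin W$, it guesses arbitrarily.

We take $m\asymp\alpha^{-p}$. A block with $n/m$ records has a coefficient vector of norm at least about $\sqrt{m/n}$, and the learner can disturb it by only $O(\alpha)$. Extraction therefore succeeds when $n\ll m/\alpha^2$.

## A Additional preliminaries

We use four standard facts.

**(F1)** Every $\ell_p$ problem with $1<p<\infty$ has a deterministic $\alpha$-learner, namely mirror descent, that uses $O_p(\alpha^{-\bar p})$ samples [NY83].

**(F2)** Let $2\le r<\infty$, and let $\zeta$ be the $\ell_r$ distance between the average of $k$ i.i.d. vectors in the unit ball of $\ell_r$ and their mean. If $k\ge C_rt^{-2}\log(4/\delta)$, then $\mathbb E\zeta^2\le t^2$ and $\Pr[\zeta>t]\le\delta/2$. This follows from type 2 and bounded differences [LT91].

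**(F3)** For $1<p\le2$, the function $\rho=\|\cdot\|_p^2$ satisfies $\rho(\theta+v)\ge\rho(\theta)+\langle\nabla\rho(\theta),v\rangle+(p-1)\|v\|_p^2$ [BCL94].

**(F4)** For all $p$ and $d$, there are $d'$ and a linear map $L:\mathbb R^d\to\mathbb R^{d'}$ with $\frac12\|v\|_2\le\|Lv\|_p\le\|v\|_2$. This is Dvoretzky's theorem [LT91].

## B Proof of Theorem 3.2

### B.1 Two lemmas

**Lemma B.1.** *Let $\Omega$ be a finite set. For each $\tau$ in a finite set, let $A_\tau$ be a finite group and $\mathcal P_\tau$ a partition of $\Omega$. Let $G$ be the free product of the $A_\tau$. For all $l_0$ and $\iota>0$, there are a finite right $G$-set $\Omega'$ and a map $\pi:\Omega'\to\Omega$ with fibers of equal size such that:*

1. *For $a\in A_\tau$, the elements $\pi(\omega)$ and $\pi(\omega a)$ lie in the same cell of $\mathcal P_\tau$.*
2. *Let $b_1\cdots b_l$ be reduced, with $l\le l_0$ and $b_j\in A_{\tau_j}\setminus\{1\}$. For uniform $\omega$, the pair $(\pi(\omega),\pi(\omega b_1\cdots b_l))$ is within total variation $\iota$ of $(\omega_0,\omega_l)$. Here $\omega_0$ is uniform in $\Omega$, and each $\omega_j$ is drawn uniformly from the $\mathcal P_{\tau_j}$-cell of $\omega_{j-1}$.*

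*Proof.* Let $N$ be a large multiple of every $|A_\tau|$. For each $\tau$ and each cell $C$ of $\mathcal P_\tau$, independently choose a uniformly random free action of $A_\tau$ on $C\times[N]$. Let $\Omega'$ be the disjoint union of the resulting $G$-sets $\Omega\times[N]$ over all choices, and let $\pi$ be the projection. Part 1 is immediate.

For part 2, follow a trajectory, exposing the current $A_{\tau_j}$-orbit at step $j$. At most $l_0\max_\tau|A_\tau|$ elements are ever exposed. Suppose the current element lies in no previously exposed $A_{\tau_j}$-orbit. By symmetry, its image under $b_j$ is uniform among the other elements of its set $C\times[N]$ that lie in no such orbit. This law is within $O(1/N)$ of uniform on $C\times[N]$.

With probability $1-O(1/N)$, the image avoids all orbits exposed before step $j$. Since $\tau_{j+1}\ne\tau_j$, the supposition then holds at step $j+1$. The total error is $O(1/N)$. ∎

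For $\mathcal H\subseteq\mathcal G$, let $r_{\mathcal H}$ be the endomorphism of $\mathfrak F$ that deletes all letters outside $\mathcal H$. Then $r_{\mathcal H}r_{\mathcal H'}=r_{\mathcal H\cap\mathcal H'}$.

**Lemma B.2.** *Every action of $\mathfrak F$ on a finite set factors through a finite quotient $\Gamma$ with the following properties, where $\langle\mathcal H\rangle$ is the subgroup of $\Gamma$ generated by $\mathcal H$.*

1. *The parity of the number of occurrences of each letter is well defined on $\Gamma$, and so is each $r_{\mathcal H}$. In particular, $\langle\mathcal H\rangle\cap\langle\mathcal H'\rangle=\langle\mathcal H\cap\mathcal H'\rangle$.*
2. *If $h,h'\in\langle\mathcal G\setminus\{s\}\rangle$ and $hsh'\in\langle\mathcal H\rangle$, then $s\in\mathcal H$ and $h\in\langle\mathcal H\rangle$.*

*Proof.* Let $N_0$ consist of the words that act trivially and contain every letter an even number of times. The normal subgroup $N_1=\bigcap_{\mathcal H}r_{\mathcal H}^{-1}(N_0)$ has finite index, lies in $N_0$, and is mapped into itself by every $r_{\mathcal H}$. So parities and deletions are well defined on $\Gamma_1=\mathfrak F/N_1$.

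A word $w$ traces a path from $1$ in the Cayley graph of $\Gamma_1$, whose edge set $E$ consists of the pairs $\{\gamma,\gamma s\}$. Let $[w]\in\mathbb Z_2^E$ be the set of edges traversed an odd number of times. Its boundary determines the endpoint $\bar w$. Let $\Gamma$ be the image of the homomorphism $w\mapsto([w],\bar w)\in\mathbb Z_2^E\rtimes\Gamma_1$. Two words agree in $\Gamma$ exactly when their edge sets agree.

Consider the linear map that sends $\{\gamma,\gamma s\}$ to $\{r_{\mathcal H}(\gamma),r_{\mathcal H}(\gamma)s\}$ if $s\in\mathcal H$, and to $0$ otherwise. It takes $[w]$ to $[r_{\mathcal H}(w)]$, so $r_{\mathcal H}$ is well defined on $\Gamma$. Its fixed set is $\langle\mathcal H\rangle$, which proves part 1.

For part 2, choose words $h,h'$ avoiding $s$ and a word $g$ over $\mathcal H$ with $[hsh']=[g]$. The single $s$-edge belongs to $[g]$, so $s\in\mathcal H$. The edges before and after it cannot cancel each other, because their endpoints have different $s$-parities. Hence $[h]\subseteq[g]$. The linear map fixes every edge of $[g]$, so $[r_{\mathcal H}(h)]=[h]$. ∎

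### B.2 The induction

Let $\mathfrak F_T$ be the subgroup generated by the letters $s$ with $T\subseteq U(s)$. The *$k$-length* of $w$ is the least number of factors needed to write it, where each factor is a single letter or lies in some $\mathfrak F_T$ with $|T|=k$. Deleting letters does not increase $k$-length. In a quotient group, we take the minimum over representing words.

We prove the following for $k=B+1,B,\dots,0$.

**Claim $k$.** *For all $R$ and $\eta>0$, some system satisfies (a), and satisfies (b) and (c) for all $w,w'$ of $k$-length at most $R$.*

Since $\mathfrak F_\emptyset=\mathfrak F$, Claim $0$ is the theorem.

**Base case.** The $(B+1)$-length is ordinary word length. Start from a finite set on which $Y$ has law $\mu$. Apply Lemma B.1 with one group $\{1,s\}$ for each letter, partitioning by the value of $Y_{U(s)}$. For reduced words of length $l\le2R+1$, the matrix $M(s_1\cdots s_l)$ is then arbitrarily close to $K_{U(s_1)}\cdots K_{U(s_l)}$. This gives (b). It also gives (c), because $wsw'$ is reduced when $w,w'$ are reduced and avoid $s$.

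**Parameters.** Assume Claim $k+1$, and fix $R$ and a small $\iota>0$. Choose a rational $\varepsilon>0$ and then an integer $J$ such that
$$
(2R+2)B\varepsilon\le\iota,\qquad 2^{2R+1}(1-\varepsilon^B)^J\le\iota .
$$
Let $(\Omega,Y)$ be given by Claim $k+1$ with length $R'=(2R+1)JB$ and error $\iota$. Below, $M$ and $\nu$ refer to this system. The symbol $\approx$ denotes an error that tends to $0$ with $\iota$, at a rate depending only on $\mu$ and $R$.

**The new system.** Take $\Gamma$ from Lemma B.2. Let $\Gamma_T$ be the image of $\mathfrak F_T$, and let $E$ now denote the edge set of the Cayley graph of $\Gamma$. We use the following terms.

- A vertex $\gamma$ *carries* the $B$ *points* $(u,\gamma\Gamma_{\{u\}})$, $u\in[B]$. The function $Y_u^\gamma$ depends only on this point.
- For an edge $e=\{\gamma,\gamma s\}$, let $X(e)$ be the set of points of $\gamma$ with $u\in U(s)$. Both endpoints carry them.
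- A *face* is a set $\tau=\{(u,\gamma\Gamma_{\{u\}}):u\in T\}$ with $|T|=k$. We call $T$ its *type*.

For each face, let $\mathcal P_\tau$ partition $\Omega$ by the value of $Y_T^\gamma$, and let $A_\tau$ be a separate copy of $\mathbb Z_2^E$. Apply Lemma B.1 with $l_0=2R+1$ to obtain $G$, $\Omega'$ and $\pi$.

Let $\xi$ declare each point *closed* independently with probability $\varepsilon$, and *open* otherwise. Since $\varepsilon$ is rational, we may take $\xi$ uniform on a finite set $\Xi$. An edge $e$ is *active* if exactly $k$ points of $X(e)$ are open. These points form a face $\tau$, and we let $c_\xi(e)$ be the basis element $e$ of $A_\tau$. For inactive edges, put $c_\xi(e)=1\in G$.

On $\Gamma\times\Xi\times\Omega'$, define
$$
(\gamma,\xi,\omega)s=\big(\gamma s,\ \xi,\ \omega\,c_\xi(\{\gamma,\gamma s\})\big),\qquad
\widetilde Y_u(\gamma,\xi,\omega)=\begin{cases}Y_u^\gamma(\pi(\omega))&\text{if }(u,\gamma\Gamma_{\{u\}})\text{ is open},\\1&\text{otherwise.}\end{cases}
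$$
Each letter acts as an involution. If $u\in U(s)$ and the corresponding point is open, then either the edge is inactive or the point belongs to its face. So $s$ preserves $\widetilde Y_u$ in every case. The law of $\widetilde Y$ is within $B\varepsilon$ of $\nu$. Thus this is a system, and it satisfies (a) for small $\iota$. Write $\widetilde M$ for its matrices.

**Step 1: a formula for transitions.** Follow $w$ from a vertex $\gamma$, and multiply the elements $c_\xi(e)$ along the path. Write the product in reduced form $b_1\cdots b_l$, with faces $\tau_1,\dots,\tau_l$ of types $T_1,\dots,T_l$. Run the chain $\omega_0,\dots,\omega_l$ of Lemma B.1. Let $\Pi_\xi(\gamma,w)$ be the transition matrix from $Y^\gamma(\omega_0)$ to $Y^{\gamma w}(\omega_l)$. By symmetry under left multiplication, $\mathbb E_\xi\Pi_\xi(\gamma,w)$ does not depend on $\gamma$.

Let $p_j,q_j$ be any vertices carrying $\tau_j$, and put $q_0=\gamma$ and $p_{l+1}=\gamma w$. Let $K_T^\nu\approx K_T$ be the resampling matrix of $\nu$. Then
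$$
\Pi_\xi(\gamma,w)=M(q_0^{-1}p_1)\,K^\nu_{T_1}\,M(q_1^{-1}p_2)\cdots K^\nu_{T_l}\,M(q_l^{-1}p_{l+1}).\tag{3}
$$
Indeed, given the past, $Y^{q_j}(\omega_j)$ arises from $Y^{p_j}(\omega_{j-1})$ by $K^\nu_{T_j}$. Given also its value, $\omega_j$ is uniform on the corresponding level set of $Y^{q_j}$.

**Step 2: a likely event.** Fix a factorization of $w$ into $r\le2R+1$ factors as in the definition of $k$-length. It splits the path into *segments* with endpoints $v_0,\dots,v_r$. To a segment from $\mathfrak F_T$, assign the face $\tau$ of type $T$ carried by its first vertex. All its edges satisfy $\tau\subseteq X(e)$. Every other segment is a single edge with $|X(e)|<k$, which is never active.

Given a set of segments assigned the same face $\tau$, consider the mod 2 sum of their edges. Call this sum *spread* if it contains $J$ edges whose sets $X(e)\setminus\tau$ are pairwise disjoint. Call $\xi$ *good* if:

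- all points carried by $v_0,\dots,v_r$ are open;
- every spread sum contains an edge $e$ with all of $X(e)\setminus\tau$ closed.

Disjoint sets are entirely closed independently, each with probability at least $\varepsilon^B$. There are at most $2^r$ sums, so $\xi$ is good with probability at least $1-2\iota$.

For good $\xi$, every active edge of a segment assigned $\tau$ has face exactly $\tau$. The segment therefore contributes a single element of $A_\tau$. Hence $l\le r$, and Lemma B.1 gives
$$
\widetilde M(w)\approx\mathbb E_\xi\Pi_\xi(\gamma,w).\tag{4}
$$

**Step 3: cancellation forces closeness.** Fix a good $\xi$, and let $g_t\in G$ be the product over the first $t$ segments. We show that
$$
g_i=g_j\quad\Longrightarrow\quad v_i^{-1}v_j\text{ has $(k+1)$-length at most }R'.\tag{5}
$$
For a face $\tau$ of type $T$, let $\sigma_\tau$ be the mod 2 sum of the segments between $v_i$ and $v_j$ assigned to $\tau$. The projection $G\to A_\tau$ sends $g_i^{-1}g_j$ to the set of active edges of $\sigma_\tau$. Thus $\sigma_\tau$ has no active edge.

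Since $\tau$ is open, $\sigma_\tau$ is not spread, and $X(e)\setminus\tau$ is nonempty for each of its edges. The union $H$ of a maximal disjoint family of these sets has at most $JB$ points and meets all of them.

Now take any path in $\sigma_\tau$. All its vertices carry $\tau$. Its first edge contains a point of $H$, with some coordinate $u\notin T$. Jump to the last vertex of the path carrying that point. By Lemma B.2(1), this jump lies in
$$
\bigcap_{u'\in T\cup\{u\}}\Gamma_{\{u'\}}=\Gamma_{T\cup\{u\}}.
$$
Repeating this uses each point of $H$ at most once. So any two vertices in one component of $\sigma_\tau$ differ by an element of $(k+1)$-length at most $JB$.

Form a graph on the set $\{v_0,\dots,v_r\}$ by joining vertices that differ by such an element. The odd-degree vertices of $\sigma_\tau$ lie in this set, and each component of $\sigma_\tau$ has an even number of them. So the boundary of $\sigma_\tau$ meets each component of our graph in an even number of vertices. The same holds for the boundary of a single-edge segment.

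These boundaries sum to $v_i+v_j$ mod 2. Hence $v_i$ and $v_j$ lie in one component, which proves (5).

**Step 4: property (b).** Let $\xi$ be good. The Cayley graph of $G$ with respect to $\bigcup_\tau A_\tau$ is a tree of cliques, the cliques being cosets of the $A_\tau$. The walk $g_0,\dots,g_r$ goes from $1$ to $b_1\cdots b_l$. Within the clique $b_1\cdots b_{j-1}A_{\tau_j}$, it must therefore make a step that leaves $b_1\cdots b_{j-1}$ and a step that arrives at $b_1\cdots b_j$.

Both steps come from segments assigned $\tau_j$. Choose $p_j$ as the start of the first segment and $q_j$ as the end of the second. By (5), every $q_j^{-1}p_{j+1}$ has $(k+1)$-length at most $R'$.

By the induction hypothesis, every factor of (3) is then $\approx$ an element of $\mathcal S$. There are at most $4R+3$ factors. Since $\mathcal S$ is a convex semigroup, (4) proves (b).

**Step 5: property (c).** Let $w,w'$ avoid $s$ and have $k$-length at most $R$. By deleting $s$, we may assume their factors avoid $s$. Apply Steps 2–4 to the resulting factorization of $wsw'$. Put $v=\gamma w$ and $e=\{v,vs\}$. We first show that, for good $\xi$,
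$$
\Pi_\xi(\gamma,wsw')\approx\Pi_\xi(\gamma,w)\,K_{U(s)}\,\Pi_\xi(vs,w').\tag{6}
$$
By $s$-parity, the paths of $w$, $s$ and $w'$ use disjoint sets of edges. When their reduced forms are concatenated, adjacent elements of the same $A_\tau$ may merge, but they cannot cancel. Repeating a resampling step does not change its law. We may therefore apply (3) to the concatenated list of faces.

If $e$ is active, its face has type $U(s)$, and (6) follows. Otherwise the middle factor in (3) is $M(hsh')$, where $h=q_l^{-1}v$ and $h'=(vs)^{-1}p_1'$. Here $q_l$ and $p'_1$ are the choices of Step 4 for $w$ and $w'$. Both $h$ and $h'$ lie in $\langle\mathcal G\setminus\{s\}\rangle$ and have $(k+1)$-length at most $R'$. By deletion, they have representatives of that length which avoid $s$. So (6) follows from the induction hypothesis.

It remains to average (6). The two outer matrices depend only on the states of points carried by their respective paths. A shared point has the form
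$$
(u,vh^{-1}\Gamma_{\{u\}})=(u,vsh'\Gamma_{\{u\}})\qquad\text{for some }h,h'\in\langle\mathcal G\setminus\{s\}\rangle .
$$
Then $hsh'\in\Gamma_{\{u\}}$, so Lemma B.2(2) gives $u\in U(s)$ and $h\in\Gamma_{\{u\}}$. The shared point therefore belongs to $X(e)$.

Consequently the two matrices are independent given that $X(e)$ is open, an event of probability at least $1-\iota$. Averaging (6) and using (4) gives $\widetilde M(wsw')\approx\widetilde M(w)K_{U(s)}\widetilde M(w')$. Taking $\iota$ small proves Claim $k$. ∎

## C Proof of Proposition 3.3

Let $\mu$ be the law of $B$ signs that are i.i.d. given a common mean drawn uniformly from $[-1,1]$. Its probabilities are positive and rational. Let $\chi_u(y)=y_u$. Then $\langle\chi_u,\chi_v\rangle_\mu=\frac13$ for $u\ne v$. By Laplace's rule of succession,
$$
K_T\chi_u=\chi_u\quad(u\in T),\qquad K_T\chi_u=\frac1{|T|+2}\sum_{v\in T}\chi_v\quad(u\notin T).
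$$
So $K_T$ maps combinations of the $\chi_u$ with coefficients in $\Delta$ to combinations with coefficients in $\Delta_T$.

Let $\mathcal N=\{\phi:\langle\phi,\chi_u\rangle_\mu\le\frac13\text{ for all }u\}$. Since $K_T$ is self-adjoint in $L^2(\mu)$, the preceding observation shows that $K_T\mathcal N\subseteq\mathcal N$, and that $K_T\chi_v\in\mathcal N$ for $v\notin T$. A product of such matrices therefore either fixes $\chi_v$ or sends it into $\mathcal N$. Hence
$$
\langle\chi_u,M\chi_v\rangle_\mu\le\tfrac13\qquad\text{for all }M\in\mathcal S\text{ and }u\ne v.\tag{7}
$$

Apply Theorem 3.2 with error tending to $0$. All $o(1)$ terms below are uniform over words. By (7),
$$
\langle Y_u^\gamma,Y_v^{\gamma'}\rangle\le\tfrac13+\tfrac23\mathbf 1\{u=v\}+o(1),
$$
with equality up to $o(1)$ when $\gamma=\gamma'$. This gives (i). Expanding the square gives
$$
\|Y_a^\gamma-Y_{a'}^{\gamma'}\|^2\ge\tfrac13\big(\|a\|_1-\|a'\|_1\big)^2+\tfrac23\|a-a'\|_2^2-o(1),
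$$
which gives (ii).

For (iii), we may take $\gamma=1$, since $\omega\mapsto\omega\gamma$ preserves the measure. Let $P$ be conditional expectation given $Y_U$, and let $\psi=\frac1B\sum_u\chi_u$. Let $w,w'$ have no letter of index $i$. Since $Y_U^s=Y_U$,
$$
P\Psi^w=(K_UM(w)\psi)(Y)+o(1),\qquad P\Psi^{sw'}=(K_UM(w')\psi)(Y)+o(1).
$$
The matrix $M(w^{-1})$ is the adjoint of $M(w)$ in $L^2(\nu)$. So property (c) yields
$$
\langle\Psi^w,\Psi^{sw'}\rangle=\langle\psi,M(w^{-1}sw')\psi\rangle_\nu=\langle P\Psi^w,P\Psi^{sw'}\rangle+o(1).
$$

Let $y\in C_i^1$ and $y'\in C_i^s$ be nearest to $x$. By bilinearity, $\langle y-Py,\,y'-Py'\rangle=o(1)$. It follows that $\|y-Py\|\le\|y-y'\|+o(1)$, and so
$$
\|x-Py\|\le2\|x-y\|+\|x-y'\|+o(1).
$$
By property (b), $Py$ is within $o(1)$ of $Y_a^1$ for some $a\in\Delta_U$. This proves (iii). ∎

## D Proofs of the main results

### D.1 Proof of Theorem 2.3 and its smooth version

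First let $p\ge2$. Put $\sigma=8\alpha$ in the Lipschitz case and $\sigma=8\sqrt{\alpha/\beta}$ in the smooth case, so that $\sigma\ge8\alpha$. Use the construction of Section 3.3 with $B\ge\max(|W|,2/\alpha)$ and
$$
\eta=\alpha,\qquad m=\Big\lfloor\Big(\frac{\delta}{192\alpha}\Big)^p\Big\rfloor,\qquad k=\Big(\frac\delta{600\sigma}\Big)^2 .
$$
For small enough $c$, the hypotheses give $m\ge c\alpha^{-p}$, $k\ge1$ and $n\le\delta mk/4$.

**The problem is admissible.** The norm $\|\theta\|_p$ equals the normalized $L_p$ norm of $x$, which is at most $1$. The square root in (2) is the normalized $L_2$ distance to the convex set $\prod_jC_j$. It is convex and $1$-Lipschitz in $L_2$, hence in $L_p$. For $p=2$, its composition with the Huber function is its Moreau envelope, which is also $\beta$-smooth. Finally, $m^{-1/p}|\langle x_h,g\rangle|\le\|x\|_{L_p}$ for every $x\in\mathbb R^d$.

**Consequences of accuracy.** Draw $\boldsymbol\gamma$ uniformly. Let $x$ be the output of an $\alpha$-learner on $S_n\sim\mathcal D_{\boldsymbol\gamma}^{\otimes n}$, and let $(u,h,i,g,C_1,\dots,C_m)$ be a fresh record.

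By Proposition 3.3(i), both terms of (2) are nonnegative on $\Theta$, and the choice $x_j=\Psi^{\gamma_j}$ has risk at most $\alpha$. So the learner's expected risk is at most $2\alpha$. Jensen's inequality gives
$$
\mathbb E\operatorname{dist}(x_h,C_i^{\gamma_h})\le\sigma,\qquad
\mathbb E\big[\tfrac13+\eta-\langle x_h,g\rangle\big]\le4\alpha m^{1/p}\le\tfrac\delta{48}.\tag{8}
$$
In the smooth case we used $\varphi(t)\ge\min(\beta t^2,t)/2$. If $\|x_h\|<\frac14$, the second integrand exceeds $\frac1{12}$. Hence $\Pr[\|x_h\|<\frac14]\le\delta/4$.

**The learner stays near its sample.** Let $U_h$ be the set of payloads of the training records in block $h$, and put
$$
r_h=\min_{a\in\Delta_{U_h}}\|x_h-Y_a^{\gamma_h}\|.
$$
Condition on $h$ and on the payloads, blocks and indices of the training records. Then $\boldsymbol\gamma$ is still uniform. Let $j$ be an index absent from the sample, and let $s=(U_h,j)$.

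By (1), replacing $\gamma_h$ with $\gamma_hs$ changes no training record. So $x_h$ has the same expected distance to $C_j^{\gamma_hs}$ as to $C_j^{\gamma_h}$. Under this conditioning, Proposition 3.3(iii) gives
$$
\mathbb E\,r_h\le4\,\mathbb E\operatorname{dist}(x_h,C_j^{\gamma_h})+\eta .
$$
At least half of the $2n$ indices are absent. Averaging over them, removing the conditioning and using (8), we get $\mathbb E\,r_h\le8\sigma+\eta\le9\sigma$.

**The guesses are correct.** Let $a$ attain $r_h$, and let $(\gamma',a')$ be the extractor's choice. Then $\|Y_a^{\gamma_h}-Y_{a'}^{\gamma'}\|\le2r_h$. By Proposition 3.3(ii), $\|a-a'\|_2\le4r_h+\eta$.

Suppose $|U_h|\le k$ and $\|x_h\|\ge\frac14$. We claim that the guess for block $h$ falls outside $U_h$ with probability at most $8\sqrt k\,(4r_h+\eta)$.

This is trivial if $r_h>\frac18$. Otherwise $\|a\|_1\ge\|Y_a^{\gamma_h}\|\ge\frac18$, so $\|a\|_2\ge1/(8\sqrt k)$. The failure probability is at most the squared sine of the angle between $a'$ and $\mathbb R^{U_h}$. That subspace contains $a$, so the sine is at most $\|a-a'\|_2/\|a\|_2$. This ratio equals $1$ if $a'=0$, so the claim holds in that case too.

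We also have $\Pr[|U_h|>k]\le n/(mk)\le\delta/4$. The expected fraction of wrong guesses is therefore at most
$$
\frac\delta4+\frac\delta4+8\sqrt k\cdot37\sigma\le\delta .
$$
Correct guesses in different blocks correspond to different records. The bound holds on average over $\boldsymbol\gamma$, so it holds for some $\mathcal D_{\boldsymbol\gamma}$.

**The case $1<p<2$.** Take the Euclidean problem for accuracy $2\alpha$ and the map $L$ from (F4). Use the parameter set $L\Theta$ and the loss $f'(L\theta,z)=f(\theta,z)/2$. This is an $\ell_p$ problem, and its $\alpha$-learners correspond to $2\alpha$-learners for the Euclidean problem. Compose the extractor with $L^{-1}$. ∎

### D.2 Proof of Theorem 2.4 and its smooth version

It suffices to find nonempty sets $G(S)\subseteq\Theta$ and points $\theta_{\mathcal D}\in\Theta$ such that:

1. every learner with $\mathcal A_n(S)\in G(S)$ is an $\alpha$-learner;
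2. $\Pr[\theta_{\mathcal D}\notin G(S_n)]\le\delta/2$ for every $\mathcal D$.

Indeed, let the learner minimize $\mathrm{hit}(\cdot,S)$ over $G(S)$ to within $\delta m/2$. Its expected score is at most $\delta m+\mathbb E\,\mathrm{hit}(\theta_{\mathcal D},S_n)$. Since $\theta_{\mathcal D}$ does not depend on the sample, the last term is at most $mn\max_uQ(u)$.

**Lipschitz losses, $p\ge2$.** Take a deterministic $(\alpha/3)$-learner from (F1), and let $\theta_{\mathcal D}$ be its expected output. By convexity, $\theta_{\mathcal D}$ has excess risk at most $\alpha/3$.

Let $\bar\theta$ be the average of its outputs on $O_p(\alpha^{-2}\log(4/\delta))$ disjoint batches. Put $G(S)=\{\theta\in\Theta:\|\theta-\bar\theta\|_p\le\alpha/3\}$. Both requirements follow from (F2) with $t=\alpha/3$.

**Lipschitz losses, $1<p\le2$.** Extend the losses to convex $1$-Lipschitz functions on $\mathbb R^d$. Let $\lambda=\alpha/2$ and $\kappa=\lambda(p-1)$. Let $H_{\mathcal D}=F_{\mathcal D}+\lambda\rho$, and let $H_S$ be its empirical version. For a parameter $t>0$, put
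$$
\theta_{\mathcal D}=\operatorname*{arg\,min}_\Theta H_{\mathcal D},\qquad
G(S)=\{\theta\in\Theta:H_S(\theta)\le\min_\Theta H_S+t^2/\kappa\}.
$$
Then $F_{\mathcal D}(\theta_{\mathcal D})\le H_{\mathcal D}(\theta_{\mathcal D})\le\min_\Theta F_{\mathcal D}+\alpha/2$.

By first-order optimality, there are subgradients $g(z)$ of $f(\cdot,z)$ at $\theta_{\mathcal D}$ such that
$$
\ell(\theta):=\langle\mathbb Eg+\lambda\nabla\rho(\theta_{\mathcal D}),\,\theta-\theta_{\mathcal D}\rangle\ge0\quad\text{on }\Theta .
$$
Let $\zeta$ be the distance between the empirical mean of $g$ and $\mathbb Eg$, measured in the dual norm $\ell_q$, where $q\ge2$. Writing $e=\|\theta-\theta_{\mathcal D}\|_p$, (F3) gives
$$
H_S(\theta)-H_S(\theta_{\mathcal D})\ge\ell(\theta)-\zeta e+\kappa e^2 .
$$
Hence $\theta_{\mathcal D}\in G(S)$ whenever $\zeta\le t$. Moreover, every $\theta\in G(S)$ satisfies
$$
e\le(\zeta+t)/\kappa,\qquad \ell(\theta)\le(\zeta^2+t^2)/\kappa.\tag{9}
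$$
Take $t=\kappa\alpha/4$. Then (F2) applies for $n\ge C\alpha^{-4}\log(4/\delta)$ and gives the second requirement. The expected excess risk is at most $\alpha/2+\mathbb Ee\le\alpha$.

**Smooth losses.** Use the same sets with $p=2$, so that $\kappa=\lambda\le\beta/2$, and use the smooth extensions of the losses. Suppose $n\ge C_2t^{-2}\log(4/\delta)$. Smoothness, (9) and (F2) give
$$
\mathbb E\,H_{\mathcal D}(\theta)-H_{\mathcal D}(\theta_{\mathcal D})
\le\mathbb E\Big[\ell(\theta)+\Big(\frac\beta2+\lambda\Big)e^2\Big]\le\frac{20\beta t^2}{\alpha^2}.
$$
With $t^2=\alpha^3/(40\beta)$, the expected excess risk is at most $\alpha$. So $n\ge C\beta\alpha^{-3}\log(4/\delta)$ suffices. Together with Appendix D.1, this also proves Theorem 2.5. ∎
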